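# AVERAGE-REWARD POLICY OPTIMIZATION FROM A COVERING START: EXPONENTIAL LOWER BOUNDS AND A ONE-BIT REMEDY

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the average reward of a unichain Markov decision process (MDP) can be optimized efficiently without discounted restarts when the initial policy already covers an optimal one. With inexact oracles, it cannot. We construct two-action MDPs with $S$ states and mixing time $O(S)$ in which the uniform policy has stationary-distribution mismatch at most 60, yet every algorithm needs $2^{\Omega(S)}$ queries at stationary policies to reach a constant gap. A query reveals no transitions, but it may return the objective, its derivatives to any fixed order, and an on-policy critic, each with worst-case error $e^{-\Omega(\sqrt S)}$. Enumeration matches this bound up to the constant in the exponent. For state-aggregated policy classes that are closed under improvement, a bound exponential in the number of features holds even when complete rollouts of stationary policies are observed. One bit of controller memory removes both obstructions. Under initial coverage, and a closure condition that is automatic in the tabular case, polynomially many inexact average rewards of one-bit controllers suffice to find a near-optimal stationary policy.

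## 1 Introduction

Policy optimization treats control as the maximization of a function of the policy. For average reward, the standard global guarantee for policy gradient requires every policy to visit the states that an optimal policy visits (Kumar et al., 2025). Anonymous (2027) point out that this fails in unichain MDPs, where the objective can have suboptimal local maxima. They restore global convergence by turning to a discounted objective that restarts from the uniform distribution. Their examples defeat direct gradient ascent, but they leave open whether a better optimizer of the average reward could do without the restarts.

Some assumption is needed to make this question interesting, because an optimizer cannot find a reward that it never sees. The natural one is *initial coverage*: the starting policy visits the states that matter. In finite-horizon problems this is enough (Bagnell et al., 2003). It also looks sufficient for average reward. The segment joining the occupancy measures of the initial and optimal policies is a path of stationary policies along which the reward increases and the mismatch never exceeds its initial value.

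We show that no algorithm can find such a path efficiently from inexact values, derivatives, and on-policy critics. The hard instance is a river with a reward at its source. The initial policy sometimes pays a toll to enter at the source and then drifts downstream, visiting every state. The optimal policy enters at the mouth for free and swims upstream. To test an action far downstream, a trajectory must get there and then return to the reward. A stationary policy can do either with constant probability. It can do both only with probability $e^{-\Omega(\sqrt S)}$, because it cannot remember which way it was going.

This also identifies what discounted restarts provide. They let one policy reach a state and a different policy continue from it. A controller that occasionally flips one internal bit has the same ability, and it needs no restart mechanism.

**Contributions.** We prove the following results for finite MDPs in which every stationary policy is unichain.

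- **An exponential lower bound in tabular MDPs.** Even with constant initial mismatch, $2^{\Omega(S)}$ queries are needed when values, derivatives of fixed order, and on-policy critics have error $e^{-\Omega(\sqrt S)}$ (Theorem 1). Methods that use only reward-to-go gradient samples need $e^{\Omega(\sqrt S)}$ samples (Theorem 2). On the same instances, $O(S)$ values with $O(\sqrt S)$ correct bits suffice (Proposition 1).
- **An exponential lower bound with complete trajectories.** For a class with $K$ features that is closed under improvement, with mixing time and initial mismatch $O(K)$, any learner restricted to rollouts of stationary policies from the start state needs $2^{\Omega(K)}$ steps (Theorem 3).
- **Polynomial complexity with one bit.** Under initial coverage and closure, the average reward of a one-bit controller satisfies an approximate global gradient-domination bound. This gives a polynomial algorithm that uses only inexact values and solves both hard families (Theorem 4).

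### 1.1 Related work

**Average-reward policy optimization.** Kumar et al. (2025) assume a finite mismatch coefficient over all policies, and Lee & Ryu (2026) obtain one by clipping. The algorithms of Anonymous (2027) avoid this coefficient by using exact discounted information at every state. Our lower bounds concern weaker access and are consistent with these results.

**Lower bounds.** The chain examples of Kakade & Langford (2002) and Agarwal et al. (2021) have vanishing gradients because the initial mismatch is exponentially large. Li et al. (2023) prove an exponential bound under benign mismatch for one algorithm, softmax policy gradient. Paczolay et al. (2026) give polynomial black-box lower bounds, and Huang et al. (2026) study coverage collapse in post-training. Krishnamurthy et al. (2025) and Li (2026) study learning with restarts when the policy class is not closed under improvement. Our bounds are superpolynomial and hold for every algorithm in the access model, on instances that have both coverage and closure.

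**Restarts, memory, and random walks.** Reaching a state with one policy and continuing with another is the idea behind conservative policy iteration (Kakade & Langford, 2002) and policy search by dynamic programming (Bagnell et al., 2003). Our algorithm adapts the former, with a closure condition in the style of Bhandari & Russo (2024). The river is a variant of RiverSwim (Strehl & Littman, 2008). Its analysis uses the Chebyshev argument of Carne (1985); see also Demko et al. (1984). That a direction bit can overcome diffusion is known from lifted Markov chains (Diaconis et al., 2000). Hiding a combination lock behind many state names follows Sekhari et al. (2021).

**Organization.** Section 2 gives the setting. Sections 3 and 4 present the lower bounds, and Section 5 presents the algorithm. All proofs are in the appendices.

## 2 Setting and access model

Consider a finite MDP with $S$ states, $A$ actions, transition rows $\mathbf P_{s,a}$, and rewards $r(s,a)\in[-1,1]$. Let $\Pi$ be the set of stationary randomized policies. A policy $\pi$ induces a transition matrix $\mathbf P_\pi$ and a reward vector $\mathbf r_\pi$. Write $\mathrm{sp}(\mathbf f)=\max_s f(s)-\min_s f(s)$.

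**Assumption 1** (All-policy unichain). *Every $\pi\in\Pi$ induces exactly one recurrent class.*

**Objective and mixing.** Let $\mathbf d^\pi$ be the stationary distribution of $\pi$, and define

$$J(\pi)=\langle \mathbf d^\pi,\mathbf r_\pi\rangle,\qquad \Delta(\pi)=\max_{\pi'\in\Pi}J(\pi')-J(\pi).$$

Let $H\ge1$ be any constant such that, for all $\pi\in\Pi$, all vectors $\mathbf u,\mathbf f$, and all scalars $g$,

$$(\mathbf I-\mathbf P_\pi)\mathbf u=\mathbf f-g\mathbf 1\quad\Longrightarrow\quad \mathrm{sp}(\mathbf u)\le H\,\mathrm{sp}(\mathbf f).\tag{1}$$

A finite $H$ exists by compactness of $\Pi$. Fix a reference state $o$. The bias $\mathbf h^\pi$ solves the equation in (1) with $\mathbf f=\mathbf r_\pi$ and $h^\pi(o)=0$. The action values are

$$Q^\pi(s,a)=r(s,a)-J(\pi)+\mathbf P_{s,a}\mathbf h^\pi .$$

**Assumption 2** (Initial coverage). *The algorithm is given $\pi_0\in\Pi$ such that $\mathbf d^{\pi^\star}\le C\,\mathbf d^{\pi_0}$ for some optimal policy $\pi^\star$.*

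**Oracles.** For two actions, regard $J$ as a function of the probabilities $\pi(1\mid s)$. Given $\pi\in\Pi$, an *$(m,\delta)$-oracle* returns

1. $J(\pi)$ and all its partial derivatives of order at most $m$, each with error at most $\delta$;
2. a table $\widehat Q$ with $\sum_s d^\pi(s)\max_a|\widehat Q(s,a)-Q^\pi(s,a)|\le\delta$.

The algorithm may be adaptive, randomized, and computationally unbounded. This covers derivative-free search, gradient and Newton methods on $J$ under any parameterization, and mirror ascent or policy iteration driven by the critic. The oracle does not return transitions or $\mathbf d^\pi$. A tabular learner that records transitions can estimate the model, so it lies outside this setting. Section 4 treats learners that see whole trajectories.

**Reset MDPs.** Our hard instances have transitions

$$P(s'\mid s,a)=\rho\,\mathbb 1\{s'=o\}+\beta P^0(s'\mid s,a),\qquad \beta=1-\rho,\tag{2}$$

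where $P^0$ never enters $o$. We call a transition to $o$ a *reset*. A *cycle* starts at $o$ and ends just before the next reset. Let $\mathbf V^\pi=(\mathbf I-\beta\mathbf P^0_\pi)^{-1}\mathbf r_\pi$ be the expected reward before the next reset.

**Lemma 1** (Reset MDPs). *An MDP of the form (2) satisfies Assumption 1, has mixing time $O(1/\rho)$ under every policy, and satisfies (1) with $H=1/\rho$. The expected number of visits to $s$ in a cycle is $d^\pi(s)/\rho$, and*

$$J(\pi)=\rho V^\pi(o),\qquad Q^\pi(s,a)=r(s,a)+\beta\mathbf P^0_{s,a}\mathbf V^\pi-V^\pi(o).\tag{3}$$

The proof is given in Appendix A.

## 3 An exponential lower bound in tabular MDPs

### 3.1 The river

Fix an even $n\ge40$, and put $k=n/2$ and $\rho=1/(12n)$. There are $S=n+4$ states: the start $o$, a toll state $\mathsf T$, river positions $1,\dots,n$, a sink $\mathsf B=0$, and a goal $\mathsf G=n+1$. The actions are $0$ and $1$. The reward is $-1$ at $\mathsf T$, $+1$ at $\mathsf G$, and zero elsewhere.

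An unknown string $\sigma\in\{0,1\}^k$ labels the upstream actions in the lower half of the river. Set $\sigma_i=1$ for $i>k$. The MDP $M_\sigma$ has the form (2) with the following $P^0$.

| State | Action | Next state |
|---|---|---|
| $o$ | $0$ | $1$ |
| $o$ | $1$ | $\mathsf T$ |
| $\mathsf T$ | either | $n$ with probability $\rho$, otherwise $\mathsf T$ |
| $i\in\{1,\dots,n\}$ | $\sigma_i$ | $i+1$ with probability $2/3$, otherwise $i-1$ |
| $i\in\{1,\dots,n\}$ | $1-\sigma_i$ | $i-1$ |
| $\mathsf B$ or $\mathsf G$ | either | unchanged |

**Lemma 2** (Coverage). *Every $M_\sigma$ has optimal average reward at least $\beta/4$. The uniform policy $\pi_0$ satisfies Assumption 2 with $C=60$, and $d^{\pi_0}(s)\ge1/(240S)$ at every state.*

The next lemma is the obstruction. It holds for every choice of drift along the river.

**Lemma 3** (Round trips are rare). *Let $\mathbf R$ be a tridiagonal substochastic matrix whose entries next to the diagonal are positive. For $b\in(0,1)$, put $\zeta=\sqrt{1-b^2}$ and $\boldsymbol\Gamma=(\mathbf I-b\mathbf R)^{-1}$. Then, for $x\ne y$,*

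$$\Gamma(x,y)\,\Gamma(y,x)\le\left(4\zeta^{-2}e^{-\zeta|x-y|}\right)^2 .$$

Appendices B.1 and B.2 give the proofs.

### 3.2 Query and sample complexity

**Theorem 1** (Query lower bound). *Let $m\ge1$ and*

$$\delta\ge(65mn)^{m+2}e^{-\sqrt n/4}.\tag{4}$$

*Each $M_\sigma$ has an $(m,\delta)$-oracle such that the following holds. If $\sigma$ is uniformly random and an algorithm outputs $\widehat\pi\in\Pi$ after at most $N$ queries, then*

$$\Pr\big[\Delta(\widehat\pi)\le1/6\big]\le(N+1)(3/4)^{n/8}.$$

The proof is given in Appendix B.4.

Adversarial errors are not essential. A *sampled query* runs a chosen stationary policy for one cycle. It returns the length of the cycle, together with its states, actions, and rewards up to the last nonzero reward. For a full-support policy, these data determine the unbiased reward-to-go gradient estimate

$$\rho\sum_t\nabla\log\pi(a_t\mid s_t)\sum_{t'\ge t}r(s_{t'},a_{t'}).$$

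**Theorem 2** (Sample lower bound). *If $\sigma$ is uniformly random and an algorithm outputs $\widehat\pi\in\Pi$ after at most $N$ sampled queries to $M_\sigma$, then*

$$\Pr\big[\Delta(\widehat\pi)\le1/6\big]\le N(65n)^2e^{-\sqrt n/4}+(3/4)^{n/8}.$$

The scale $\sqrt n$ is correct for this family.

**Proposition 1** (Precision threshold). *The string $\sigma$, and hence an optimal policy, can be recovered from $n$ values of $J$ with error at most $e^{-\sqrt n}/(10n^2)$. It can also be recovered, with probability at least $2/3$, from $e^{O(\sqrt n)}$ sampled queries.*

Appendices B.5 and B.6 give the proofs.

**Interpretation.** When $\delta\le1/12$, evaluating all $2^S$ deterministic policies achieves gap $1/6$. So for every $\delta\le 1/12$ that satisfies (4), the worst-case query complexity with two actions is $2^{\Theta(S)}$. Coverage, derivatives, and a critic can improve only the constant in the exponent. On the river, the complexity falls from exponential to linear as the precision passes through $\Theta(\sqrt S)$ bits.

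**Which discounts help.** For an initial distribution $\boldsymbol\mu$, define

$$J_\gamma(\pi;\boldsymbol\mu)=(1-\gamma)\boldsymbol\mu^\top(\mathbf I-\gamma\mathbf P_\pi)^{-1}\mathbf r_\pi .$$

**Corollary 1.** *Theorem 1 remains true if each answer also contains the following values with error at most $2\delta$:*

1. *$J_\gamma(\pi;o)$, started at $o$, for every $\gamma\in(0,1)$;*
2. *$J_\gamma(\pi;\boldsymbol\mu)$ for every $\boldsymbol\mu$ and every $\gamma\ge1-\delta/(24n)$.*

The proof is given in Appendix B.7. Discounting from the start state therefore does not help. Neither does a covering restart distribution combined with an extreme discount. The second case includes the explicit Blackwell discount used by Anonymous (2027), for which $1-\gamma\le4^{-S}$.

## 4 An exponential lower bound with complete trajectories

With many states, a learner may be unable to estimate the model even from complete trajectories. Let $\phi$ map states to $K$ known features, and let $\Pi_\phi\subseteq\Pi$ contain the policies that depend only on the feature. The class is *closed under improvement* if, for each $\pi\in\Pi_\phi$, some member of $\Pi_\phi$ is greedy for $Q^\pi$ at every state.

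In a *stationary rollout*, the learner chooses any $\pi\in\Pi$, possibly outside $\Pi_\phi$, and runs it from $o$. It observes every state, action, and reward, and may stop at any time. Its use of the data is unrestricted, so replay, temporal-difference learning, and exploration bonuses are all allowed.

**Theorem 3** (Stationary rollouts do not suffice). *For every $n\ge1$, there is a distribution over two-action MDPs of the form (2), sharing a set of $2^{O(n)}$ states, a feature map with $K=n+5$, and a policy $\pi_0\in\Pi_\phi$, with the following properties.*

1. *Every instance satisfies (1) with $H=12n$ and Assumption 2 with $C=16n$. The class $\Pi_\phi$ contains an optimal policy and is closed under improvement.*
2. *If a learner outputs $\widehat\pi\in\Pi$ after stationary rollouts containing at most $N$ states in total, then*

$$\Pr\big[\Delta(\widehat\pi)\le1/4\big]\le5(N+2n+2)\,2^{-n}.$$

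The construction and proof are given in Appendix C.

**Interpretation.** The conflict is the same as in the river. The covering route to a hidden lock and the route from the lock to the reward require opposite actions at one feature. Random state names prevent the learner from reading the lock from its transitions.

## 5 Polynomial complexity via one bit of memory

### 5.1 One-Bit Policy Search

Fix $\lambda\in(0,1)$. The *one-bit controller* for $\pi$ keeps a mode $z\in\{0,1\}$. It follows $\pi_0$ in mode 0 and $\pi$ in mode 1. After each step, it flips the mode independently with probability $\lambda$. The chain on pairs $(s,z)$ is unichain (Appendix D.1). Let $\widetilde J(\pi)$ be its average reward, and let $\widetilde Q^\pi(s,a)$ be its action values in mode 1.

**Assumption 3** (Closure). *For every $\pi\in\Pi_\phi$ and $\lambda\in(0,1)$, some member of $\Pi_\phi$ is greedy for $\widetilde Q^\pi$ at every state.*

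This is automatic in the tabular case, where $\Pi_\phi=\Pi$ and $K=S$. It also holds for the instances of Theorem 3 (Appendix C.1). Define the stationarity gap

$$\widetilde{\mathcal F}(\pi)=\max_{\pi'\in\Pi_\phi}\langle\nabla\widetilde J(\pi),\pi'-\pi\rangle .$$

**Lemma 4** (One-bit regularity). *Suppose Assumptions 1–3 hold and $\lambda\le1/(4H)$. For all $\pi,\pi'\in\Pi_\phi$ and $t\in[0,1]$,*

$$\big|\widetilde J(\pi+t(\pi'-\pi))-\widetilde J(\pi)-t\langle\nabla\widetilde J(\pi),\pi'-\pi\rangle\big|\le12H^2t^2,\tag{5}$$

$$\Delta(\pi)\le\frac{2C}{\lambda}\,\widetilde{\mathcal F}(\pi)+14CH^2\lambda.\tag{6}$$

The left side of (6) is the gap of the stationary policy $\pi$ in the original MDP. The bit is used only during the search.

For a target gap $\varepsilon\in(0,1]$, set

$$\lambda=\frac{\varepsilon}{28CH^2},\quad \xi=\frac{\lambda\varepsilon}{4C},\quad \tau=\frac{\xi}{96KH^2},\quad \delta=\frac{\tau\xi}{16K},\quad \alpha=\frac{\xi}{48H^2}.\tag{7}$$

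Let $\pi^{j,a}$ agree with $\pi$ except that it plays $a$ at feature $j$.

**Algorithm 1** One-Bit Policy Search (OBPS)

**Require:** $\varepsilon$, the bounds $H$ and $C$, and estimates $\widehat J$ with $|\widehat J-\widetilde J|\le\delta$

1. Choose any $\pi\in\Pi_\phi$.
2. For each feature $j$ and action $a$, set $\widehat g_{j,a}=\big[\widehat J(\pi+\tau(\pi^{j,a}-\pi))-\widehat J(\pi)\big]/\tau$.
3. If $\sum_j\max_a\widehat g_{j,a}\le3\xi/4$, **output** $\pi$ and stop.
4. Let $\pi^+$ play an action maximizing $\widehat g_{j,\cdot}$ at each feature $j$.
5. Set $\pi\leftarrow\pi+\alpha(\pi^+-\pi)$ and return to step 2.

### 5.2 Convergence guarantee

**Theorem 4** (Polynomial complexity). *Under Assumptions 1–3, Algorithm 1 outputs a stationary policy with $\Delta(\pi)\le\varepsilon$. It uses*

$$O\!\left(KA\,C^4H^6\varepsilon^{-4}\right)\ \text{values of }\widetilde J,\ \text{each with error}\ \ \delta=\Theta\!\left(\varepsilon^4K^{-2}C^{-4}H^{-6}\right).$$

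*For any $p\in(0,1/2]$, each value can be estimated with failure probability at most $p$ by averaging rewards over $O((\lambda\delta)^{-2}\log(1/p))$ steps of the controller, from any starting state.*

The proof is given in Appendix D.2.

**Interpretation.** Conditional on mode 1, the controller's stationary distribution is exactly a discounted occupancy of $\pi$. The discount is $1-\lambda$, and the restart distribution is close to $\mathbf d^{\pi_0}$. The controller thus generates discounted restarts within one continuing trajectory. On the families of Theorems 1–3, the quantities $K$, $H$, and $C$ are all $O(n)$, so OBPS takes polynomial time and polynomially many samples. We have not optimized the exponents.

## 6 Conclusion

A covering initial policy does not make direct average-reward optimization tractable. With inexact values, derivatives, and on-policy critics of stationary policies, the worst case is exponential, as it is for enumeration. Under state aggregation, even complete stationary rollouts do not suffice. One bit of memory supplies the discounted restarts that make both settings polynomial.

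We determined the precision threshold only for the river. Whether $\widetilde O(\sqrt S)$ bits permit polynomial query complexity in all tabular MDPs with polynomial $H$ and $C$ remains open.

## References

Alekh Agarwal, Sham M. Kakade, Jason D. Lee, and Gaurav Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22(98), 2021.

Anonymous. Average-reward policy optimization via discounting: Anytime and global linear convergence. Under review at ICLR, 2027.

J. Andrew Bagnell, Sham Kakade, Andrew Y. Ng, and Jeff Schneider. Policy search by dynamic programming. In *NeurIPS*, 2003.

Jalaj Bhandari and Daniel Russo. Global optimality guarantees for policy gradient methods. *Operations Research*, 72(5), 2024.

Thomas K. Carne. A transmutation formula for Markov chains. *Bulletin des Sciences Mathématiques*, 109, 1985.

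Stephen Demko, William F. Moss, and Philip W. Smith. Decay rates for inverses of band matrices. *Mathematics of Computation*, 43, 1984.

Persi Diaconis, Susan Holmes, and Radford M. Neal. Analysis of a nonreversible Markov chain sampler. *Annals of Applied Probability*, 10(3), 2000.

Audrey Huang, Nan Jiang, Sham M. Kakade, Sadhika Malladi, Akshay Krishnamurthy, and Dylan J. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.

Sham Kakade and John Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

Akshay Krishnamurthy, Gene Li, and Ayush Sekhari. The role of environment access in agnostic reinforcement learning. In *COLT*, 2025.

Navdeep Kumar, Yashaswini Murthy, Itai Shufaro, Kfir Y. Levy, R. Srikant, and Shie Mannor. On the global convergence of policy gradient in average reward Markov decision processes. In *ICLR*, 2025.

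Jongmin Lee and Ernest K. Ryu. Policy gradient algorithms in average-reward multichain MDPs. arXiv:2602.18003, 2026.

Gen Li, Yuting Wei, Yuejie Chi, and Yuxin Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 201, 2023.

Gene Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.

Gabor Paczolay, Matteo Papini, Alberto Maria Metelli, Istvan Harmati, and Marcello Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

Ayush Sekhari, Christoph Dann, Mehryar Mohri, Yishay Mansour, and Karthik Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. In *NeurIPS*, 2021.

Alexander L. Strehl and Michael L. Littman. An analysis of model-based interval estimation for Markov decision processes. *Journal of Computer and System Sciences*, 74(8), 2008.

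## A Proofs for the setting

*Proof of Lemma 1.* Every state leads to $o$, so there is one recurrent class. Two copies of the chain that share their reset times merge at the first reset, which gives the mixing bound.

For any $\mathbf f$, put $\mathbf u=\sum_{t\ge0}(\beta\mathbf P^0_\pi)^t\mathbf f$. Then

$$(\mathbf I-\mathbf P_\pi)\mathbf u=\mathbf f-\rho u(o)\mathbf 1,\qquad \mathrm{sp}(\mathbf u)\le\mathrm{sp}(\mathbf f)/\rho .$$

Solutions of the Poisson equation are unique up to a constant, so (1) holds with $H=1/\rho$. Multiplying by $\mathbf d^\pi$ gives $\langle\mathbf d^\pi,\mathbf f\rangle=\rho u(o)$. Taking $\mathbf f$ to be an indicator gives the visit counts. Taking $\mathbf f=\mathbf r_\pi$ gives $\mathbf h^\pi=\mathbf V^\pi-V^\pi(o)\mathbf 1$ and hence (3). □

We will use one consequence of (1). If $\mathbf y,\mathbf y',\mathbf y''$ are probability vectors and $\lambda\ge0$, then

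$$\mathbf y^\top(\mathbf I-\mathbf P_\pi)=\lambda(\mathbf y'-\mathbf y'')^\top\quad\Longrightarrow\quad|\langle\mathbf y-\mathbf d^\pi,\mathbf f\rangle|\le\lambda H\,\mathrm{sp}(\mathbf f).\tag{8}$$

Indeed, if $\mathbf u$ solves the Poisson equation for $\mathbf f$, then $\langle\mathbf y-\mathbf d^\pi,\mathbf f\rangle=\mathbf y^\top(\mathbf I-\mathbf P_\pi)\mathbf u=\lambda\langle\mathbf y'-\mathbf y'',\mathbf u\rangle$.

## B Proofs for the tabular lower bound

### B.1 Optimal policy and coverage

*Proof of Lemma 2.* For any $\pi$ and $0\le i\le n+1$, the number $\rho V^\pi(i)$ is the probability of reaching $\mathsf G$ from $i$ before a reset. It is nondecreasing in $i$, because a path from $i$ to $\mathsf G$ passes through $i+1$. Also,

$$V^\pi(\mathsf T)=\frac{-1+\beta\rho V^\pi(n)}{1-\beta^2}\le0.\tag{9}$$

Let $\pi^\star$ play $0$ at $o$ and $\sigma_i$ at $i$. By (3), it is greedy for its own action values, so it is optimal.

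Consider a walk from 1 that moves up with probability $2/3$. It reaches $n+1$ before 0 with probability at least $1/2$. Its drift is $1/3$, so its mean exit time is at most $3n$. A reset therefore occurs before the exit with probability at most $3n\rho=1/4$. Hence the walk crosses the river before a reset with probability at least $1/4$, and $J(\pi^\star)\ge\beta/4$.

Under the uniform policy, a cycle enters position $n$ from $\mathsf T$ with probability

$$\frac\beta2\cdot\frac{\beta\rho}{1-\beta^2}=\frac{\beta^2}{2(1+\beta)}\ge\frac15 .$$

The walk then moves down with probability $2/3$. By the mirror image of the preceding bound, the cycle visits every river position and $\mathsf B$ with probability at least $1/20$. It reaches $\mathsf G$ with probability at least $\beta/15\ge1/20$, and $\mathsf T$ with probability $\beta/2$. Lemma 1 gives $d^{\pi_0}(s)\ge\rho/20\ge1/(240S)$ at every state. Since a visit to $\mathsf B$ or $\mathsf G$ lasts $1/\rho$ steps on average, each of these two states has mass at least $1/20$.

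Under $\pi^\star$, each river position is visited at most 3 times per cycle in expectation, so its mass is at most $3\rho$. The toll state has mass zero, and $o$ has mass $\rho$ under every policy. Thus $\mathbf d^{\pi^\star}\le60\,\mathbf d^{\pi_0}$. □

### B.2 The two routes to the reward

*Proof of Lemma 3.* Choose $\nu_i>0$ with $\nu_iR(i,i+1)=\nu_{i+1}R(i+1,i)$, and let $\mathbf D=\mathrm{diag}(\nu_i)$. The matrix $\widehat{\mathbf R}=\mathbf D^{1/2}\mathbf R\mathbf D^{-1/2}$ is symmetric and tridiagonal, with spectrum in $[-1,1]$. Its resolvent $\widehat{\boldsymbol\Gamma}=(\mathbf I-b\widehat{\mathbf R})^{-1}$ satisfies $\widehat\Gamma(x,y)^2=\Gamma(x,y)\Gamma(y,x)$.

Put $\theta=\sqrt{(1-\zeta)/(1+\zeta)}\le e^{-\zeta}$. The Poisson kernel identity reads

$$\frac1{1-b\cos\omega}=\frac1\zeta\Big(1+2\sum_{j\ge1}\theta^j\cos j\omega\Big).$$

Hence $\widehat{\boldsymbol\Gamma}=\zeta^{-1}\big(\mathbf I+2\sum_{j\ge1}\theta^j\mathcal T_j(\widehat{\mathbf R})\big)$, where $\mathcal T_j$ is the Chebyshev polynomial of degree $j$. Each $\mathcal T_j(\widehat{\mathbf R})$ has operator norm at most one, and its $(x,y)$ entry vanishes when $j<|x-y|$. Since $1-\theta\ge\zeta/2$,

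$$|\widehat\Gamma(x,y)|\le\frac{2\theta^{|x-y|}}{\zeta(1-\theta)}\le4\zeta^{-2}e^{-\zeta|x-y|}.\qquad\square$$

The other route starts at the mouth and requires guessing $\sigma$. Let $q_i=\frac23\pi(\sigma_i\mid i)$ be the probability of an upward move from $i$, and define

$$W_\sigma(\pi)=\prod_{i=1}^k\frac{q_i}{1-q_i}.$$

**Lemma 5** (Guessing the labels). *Under $\pi$, and for any reset probability, the chance of moving from 1 to $k+1$ before a reset is at most $W_\sigma(\pi)$. For fixed $\pi$ and uniformly random $\sigma$,*

$$\mathbb E\sqrt{W_\sigma(\pi)}\le(3/4)^{n/4},\qquad \Pr\big[W_\sigma(\pi)>(3/4)^{n/4}\big]\le(3/4)^{n/8}.$$

*If $W_\sigma(\pi)\le(3/4)^{n/4}$, then $\Delta(\pi)>1/6$ in $M_\sigma$.*

*Proof.* If some $q_i$ with $i\le k$ vanishes, crossing is impossible. Otherwise, without resets, the gambler's-ruin formula gives crossing probability

$$\Big(\sum_{j=0}^k\prod_{i=1}^j\frac{1-q_i}{q_i}\Big)^{-1}\le W_\sigma(\pi).$$

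Resets can only reduce it.

The two possible values $x,y$ of $q_i$ satisfy $x+y=2/3$. Put $\psi(x)=x/(1-x)$. Convexity gives $\psi(x)+\psi(y)\le\psi(2/3)=2$. Also, $xy\le1/9$ gives $\psi(x)\psi(y)=xy/(1/3+xy)\le1/4$. Thus $(\sqrt{\psi(x)}+\sqrt{\psi(y)})^2\le3$, so $\mathbb E\sqrt{\psi(q_i)}\le\sqrt3/2$. Independence of the $k=n/2$ labels gives the expectation bound, and Markov's inequality gives the tail bound.

Finally, (3) and (9) give $J(\pi)\le\rho V^\pi(1)\le W_\sigma(\pi)$. For $n\ge40$, we have $(3/4)^{n/4}<0.06$ and $\beta/4>0.24$, which proves the last claim. □

### B.3 Comparison with a reference MDP

Let $M_\varnothing$ be the MDP in which positions $1,\dots,k$ are made absorbing under $P^0$. It does not depend on $\sigma$. Subscripts indicate the MDP in which a quantity is evaluated. Put $\kappa=\rho/4$ and define the smoothed policy

$$\bar\pi(a\mid s)=\frac{\pi(a\mid s)+\kappa}{1+2\kappa}.$$

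**Lemma 6** (Indistinguishability). *Suppose $\delta$ satisfies (4) and $W_\sigma(\bar\pi)\le(3/4)^{n/4}$. Then the exact value, derivatives, and action values of $\pi$ in $M_\varnothing$ form a valid $(m,\delta)$-oracle answer for $M_\sigma$.*

*Proof.* **A power series for the difference.** Let $E$ be the event that, before the next reset, the trajectory in $M_\sigma$ visits $\{1,\dots,k\}$ and later reaches $\mathsf G$. The initial state counts as a visit. Couple the two MDPs until the first visit to $\{1,\dots,k\}$. From then until the reset, $M_\varnothing$ earns nothing, and $M_\sigma$ earns only at $\mathsf G$. By (3),

$$J_\sigma(\pi)-J_\varnothing(\pi)=\Pr\nolimits_o(E),\qquad Q^\pi_\sigma(s,a)-Q^\pi_\varnothing(s,a)=\frac{\Pr_{s,a}(E)-\Pr_o(E)}{\rho}.\tag{10}$$

For arbitrary weights $w(a\mid s)$, define

$$F(w)=\sum_{\text{paths}}\ \prod_{t<\ell}\beta\,P^0(s_{t+1}\mid s_t,a_t)\,w(a_t\mid s_t).$$

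The sum is over paths $(s_0,a_0,\dots,s_\ell)$ of $M_\sigma$ that start at $o$, visit $\{1,\dots,k\}$, and end at their first visit to $\mathsf G$. This power series has nonnegative coefficients, and $F(\pi)=\Pr_o(E)$.

Let $F^+=F(\pi+\kappa\mathbf 1)$. This is the probability of $E$ under $\bar\pi$ when the survival probability $\beta$ is replaced by $b=\beta(1+2\kappa)$. We have $1/2\le b\le1-\rho/2$, so $1-b^2\ge3\rho/4=1/(16n)$.

A path that enters at the mouth must move from 1 to $k+1$, and Lemma 5 applies. A path that enters through the toll must move from $n$ to $k$ and then back to $n$. Let $\mathbf R$ be the restriction of $\mathbf P^0_{\bar\pi}$ to $\{1,\dots,n\}$. Hitting probabilities are bounded by expected visit counts, so this round trip has probability at most $\Gamma(n,k)\Gamma(k,n)$. Lemma 3, with $\zeta\ge1/(4\sqrt n)$ and $n-k=n/2$, gives

$$F(\pi)\le F^+\le\min\{1,W_\sigma(\bar\pi)\}+(64n)^2e^{-\sqrt n/4}.\tag{11}$$

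This holds for every $\pi$ and $\sigma$. Since $(3/4)^{n/4}\le e^{-\sqrt n/4}$ for $n\ge40$, the hypothesis of the lemma yields $F^+\le(65n)^2e^{-\sqrt n/4}$.

**Values and derivatives.** Replace $\pi(1\mid s)$ by $\pi(1\mid s)+z_s$ and $\pi(0\mid s)$ by $\pi(0\mid s)-z_s$, for complex $|z_s|\le\kappa$. The series for $F$ is dominated term by term by that for $F^+$. It is therefore analytic inside this polydisc and bounded by $F^+$. By Cauchy's estimate, its value and every partial derivative of order at most $m$ at $z=0$ have magnitude at most

$$m!\,\kappa^{-m}F^+\le(48mn)^mF^+\le\delta .$$

By (10), $F=J_\sigma-J_\varnothing$ on all of $\Pi$, so these numbers bound the errors of the reference answer.

**The critic.** By Lemma 1, $d^\pi_\sigma(s)/\rho$ is the total weight of reset-free paths from $o$ to $s$. Join such a path to a path in $E$ that starts with $(s,a)$. The result is a path counted by $F$, with one marked step whose policy factor is omitted. Distinct pairs give distinct marked paths. Hence

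$$\sum_{s,a}\frac{d^\pi_\sigma(s)}\rho\Pr\nolimits_{s,a}(E)\le\frac{d}{dz}F(\pi+z\mathbf 1)\Big|_{z=0}\le\frac{F^+}{\kappa},$$

where the last step uses the nonnegativity of the coefficients. By (10), the weighted critic error is at most $F^+/\kappa+F^+/\rho=60nF^+\le\delta$. □

### B.4 Query lower bound

*Proof of Theorem 1.* The oracle for $M_\sigma$ returns the exact answer for $M_\varnothing$ whenever that answer is valid. Otherwise it returns the exact answer for $M_\sigma$.

Fix the algorithm's random seed and run it on the answers of $M_\varnothing$. This produces queries $\pi^1,\dots,\pi^N$ and an output $\widehat\pi$, none of which depends on $\sigma$. By Lemma 5, except with probability $(N+1)(3/4)^{n/8}$, all of the numbers

$$W_\sigma(\bar\pi^1),\ \dots,\ W_\sigma(\bar\pi^N),\ W_\sigma(\widehat\pi)$$

are at most $(3/4)^{n/4}$. On that event, Lemma 6 and induction show that the run on $M_\sigma$ has the same queries, answers, and output. Lemma 5 then gives $\Delta(\widehat\pi)>1/6$. Averaging over the seed finishes the proof. □

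### B.5 Sample lower bound

*Proof of Theorem 2.* Couple cycles of $M_\sigma$ and $M_\varnothing$ as in Lemma 6, with the same reset time. If $E$ does not occur, then either the cycles coincide, or every nonzero reward precedes their first visit to $\{1,\dots,k\}$. In both cases the sampled answers agree.

For any fixed $\pi$, use (11), the inequality $\min\{1,W\}\le\sqrt W$, and Lemma 5 to obtain

$$\mathbb E_\sigma\Pr\nolimits_o(E)\le(65n)^2e^{-\sqrt n/4}.$$

Couple the two runs query by query. The probability that they first disagree at query $j$ is at most the expectation of $\Pr_o(E)$ at the $j$th policy of the reference run. That policy is independent of $\sigma$, so the runs disagree with probability at most $N(65n)^2e^{-\sqrt n/4}$. By Lemma 5, the output of the reference run has gap at most $1/6$ in $M_\sigma$ with probability at most $(3/4)^{n/8}$. □

### B.6 Precision threshold

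*Proof of Proposition 1.* Define $\omega>0$ by $\cosh\omega=1/\beta$. Then $\omega^2\le2\rho/\beta\le1/(4n)$. Consider a fair walk started next to one end of an interval of length $\ell\le n$. It exits at the other end, before a reset, with probability

$$\frac{\sinh\omega}{\sinh\ell\omega}\ge\frac{e^{-\ell\omega}}{\ell}\ge\frac{e^{-\sqrt n/2}}{n}=:p_n .$$

We recover $\sigma_k,\sigma_{k-1},\dots,\sigma_1$ in order. Suppose the labels above $i$ are known. Take the toll at $o$, and play $\sigma_j$ with probability $3/4$ at each $j>i$, which makes the walk fair there. Fix any behavior below $i$. Compare the two policies that play $0$ and $1$ at $i$.

They agree until the first visit to $i$, which occurs in a cycle with probability at least $p_n\beta^2/(1+\beta)$. From $i$, the policy that plays $\sigma_i$ reaches $\mathsf G$ with probability at least $(2\beta/3)p_n$. The other never does. Their average rewards thus differ by at least $p_n^2/4$, and two values with error $p_n^2/10$ identify $\sigma_i$. This uses $2k=n$ values in total.

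A sampled query determines the return of its cycle. Multiplied by $\rho$, this return has mean $J(\pi)$ and second moment at most 2. Chebyshev's inequality and a union bound give the second claim. □

### B.7 Discounted values

*Proof of Corollary 1.* Conditioning on the first reset gives

$$J_\gamma(\pi;o)=(1-\gamma\beta)\big[(\mathbf I-\gamma\beta\mathbf P^0_\pi)^{-1}\mathbf r_\pi\big](o).$$

This is the average reward of the same MDP with survival probability $\gamma\beta$. By (10), its values in $M_\sigma$ and $M_\varnothing$ differ by the probability of $E$ at that survival probability, which is at most $F(\pi)$.

For the second part, let $\mathbf y^\top=(1-\gamma)\boldsymbol\mu^\top(\mathbf I-\gamma\mathbf P_\pi)^{-1}$. Then $\mathbf y^\top(\mathbf I-\mathbf P_\pi)=(1-\gamma)(\boldsymbol\mu^\top-\mathbf y^\top\mathbf P_\pi)$. By (8),

$$|J_\gamma(\pi;\boldsymbol\mu)-J(\pi)|\le2H(1-\gamma)\le\delta .$$

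Extend the reference answer by reporting the discounted values of $M_\varnothing$ in the first case and $J_\varnothing(\pi)$ in the second. This answer is valid under the hypothesis of Lemma 6, so the proof of Theorem 1 applies unchanged. □

## C Proofs for complete trajectories

### C.1 Construction, coverage, and closure

**The latent MDP.** Let $\rho=1/(12n)$. Draw $\sigma\in\{0,1\}^n$ uniformly, and set $\sigma_j=1$ for $n<j\le2n$. The latent states are $o$, an approach path $v_1,\dots,v_n$, a toll state $\mathsf T=v_{n+1}$, and pairs $(j,b)$ with $1\le j\le2n+1$ and $b\in\{0,1\}$. Write $\mathsf G=(2n+1,1)$ and $\mathsf B=(2n+1,0)$. The reward is $-1$ at $\mathsf T$, $+1$ at $\mathsf G$, and zero elsewhere. The kernel $P^0$ is as follows.

- At $o$, action 0 leads to $(1,1)$ and action 1 leads to $v_1$.
- At $v_i$ with $i\le n$, action 0 leads to $v_{i+1}$ and action 1 leads to $\mathsf B$.
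- At $\mathsf T$, with probability $\rho$, the next state is $(j,1)$ for a uniform $j\in\{1,\dots,2n+1\}$. Otherwise it is $\mathsf T$.
- At $(j,b)$ with $j\le2n$, action $a$ leads to $(j+1,\ b\,\mathbb 1\{a=\sigma_j\})$.
- The states $\mathsf G$ and $\mathsf B$ are absorbing.

The *lock* consists of the states $(j,b)$ with $j\le n$.

**Features and names.** Each of $o,\mathsf T,\mathsf G,\mathsf B$ has its own feature. For $j\le n$, the states $(j,0)$ and $(j,1)$ share feature $j$. All remaining states share one feature $c$. Thus $K=n+5$.

Replace every latent state that shares its feature by a block of $4^n$ copies. A transition into that latent state selects a copy uniformly. For each feature, fix a pool of state names and partition it uniformly at random into the required blocks. The learner sees names and their features, but is not given the partition. Under a policy in $\Pi_\phi$, stationary mass is uniform within each block, so it suffices to compare latent masses.

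*Proof of Theorem 3, part 1, and of Assumption 3.* Lemma 1 gives $H=12n$. Under any policy or controller, the expected reward before the next reset is nonnegative at $(j,1)$ and zero at $(j,0)$. As in (9), it is nonpositive at $\mathsf T$, and hence at every $v_i$.

Let $\pi^\star\in\Pi_\phi$ play 0 at $o$, $\sigma_j$ at feature $j$, and 1 at feature $c$. By (3) and these signs, $\pi^\star$ is greedy for every $Q^\pi$. So $\pi^\star$ is optimal, and $\Pi_\phi$ is closed under improvement. For a one-bit controller, the modes and reset times are independent of the actions. Differences between its action values are therefore again differences in expected reward before the next reset, and $\pi^\star$ is again greedy. This proves Assumption 3.

The optimal reward is $\beta^{2n+1}\ge3/4$. Let $\pi_0$ play 0 at feature $c$ and act uniformly elsewhere. Under $\pi_0$, a cycle makes the jump out of $\mathsf T$ with probability

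$$\frac{\beta^{n+2}}{2(1+\beta)}\ge\frac3{16}.$$

Each $(j,1)$, including $\mathsf G$, is thus reached with probability at least $3/(16(2n+1))\ge1/(16n)$. Apart from $o$, these are the only states that $\pi^\star$ visits. The expected time spent in each, once it is reached, does not depend on the policy. Hence Assumption 2 holds with $C=16n$. □

### C.2 Sample lower bound

*Proof of Theorem 3, part 2.* Append one rollout of $\widehat\pi$ with $2n+2$ states, so that the experiment contains at most $L=N+2n+2$ states. Let $E$ be the event that some cycle in the experiment visits the lock and later reaches $\mathsf G$.

If $\Delta(\widehat\pi)\le1/4$, then $J(\widehat\pi)\ge1/2$. The approach path has nonpositive value, so the final rollout then goes directly from $o$ through the lock to $\mathsf G$ with probability at least $1/2$. Therefore

$$\Pr[\Delta(\widehat\pi)\le1/4]\le2\Pr(E).\tag{12}$$

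**Removing the names.** Define an *ideal experiment* with the same latent dynamics, in which each name is drawn independently and uniformly from the pool of the current feature. Condition on $\sigma$ and on a history of latent states, actions, and $t$ distinct pooled names. In the real experiment, the partition is then uniform among those consistent with this history. In both experiments, the next pooled name is new with probability at least $1-t/4^n$. Given that it is new, it is uniform over the unused names in its pool. The experiments can thus be coupled to agree except with probability $L^2/(2\cdot4^n)$.

In the ideal experiment, a stationary policy acts at each feature according to its average over the pool. Within a rollout, the actions at feature $c$ are therefore independent, with a common probability $p$ of action 1.

**Removing the labels.** Define a *blind experiment* by changing the ideal one so that a cycle that has visited the lock moves to $\mathsf B$ instead of $\mathsf G$. Its observed history is independent of $\sigma$. With common randomness, it agrees with the ideal experiment until $E$ first occurs. At that time, the current cycle of the blind experiment has done one of two things.

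1. It entered the lock from $o$ and played $\sigma_1,\dots,\sigma_n$. By independence, this has probability at most $2^{-n}$ for each cycle.
2. It played 0 at its first $n$ visits to feature $c$, and 1 at its next $n$ visits. This has probability at most $(1-p)^np^n\le4^{-n}$ for each cycle.

There are at most $L$ cycles. With $x=L2^{-n}$, we obtain $\Pr(E)\le x^2/2+2x$. By (12), the success probability is at most $\min\{1,x^2+4x\}\le5x$. □

## D Proofs for one-bit policy search

### D.1 Regularity

Write $\mathbf P_{(0)}=\mathbf P_{\pi_0}$ and $\mathbf P_{(1)}=\mathbf P_\pi$. From any pair $(s,z)$, the controller can enter mode 0 and remain there until it reaches any given recurrent state of $\pi_0$. The chain on pairs is therefore unichain. Write its stationary distribution as $(\mathbf x_0,\mathbf x_1)$. Each part has mass $1/2$, and

$$\mathbf x_z^\top=(1-\lambda)\mathbf x_z^\top\mathbf P_{(z)}+\lambda\mathbf x_{1-z}^\top\mathbf P_{(1-z)}.\tag{13}$$

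*Proof of Lemma 4.* **Span bound.** For a function $(\mathbf f_0,\mathbf f_1)$ on pairs with stationary mean $g$, the Poisson equation is

$$\mathbf u_z=\mathbf f_z-g\mathbf 1+\mathbf P_{(z)}\mathbf w_z,\qquad \mathbf w_z=(1-\lambda)\mathbf u_z+\lambda\mathbf u_{1-z}.$$

Equivalently, $(\mathbf I-\mathbf P_{(z)})\mathbf u_z=\mathbf f_z+\lambda\mathbf P_{(z)}(\mathbf u_{1-z}-\mathbf u_z)-g\mathbf 1$. Let $U=\max_z\mathrm{sp}(\mathbf u_z)$. By (1), $U\le H\max_z\mathrm{sp}(\mathbf f_z)+2\lambda HU$. Since $\lambda H\le1/4$,

$$\mathrm{sp}(\mathbf w_1)\le U\le2H\max_z\mathrm{sp}(\mathbf f_z).\tag{14}$$

From now on, let $\mathbf u_z,\mathbf w_z$ denote the solution for the rewards, so their spans are at most $4H$. The advantage in mode 1 is

$$\widetilde A(s,a)=r(s,a)-\widetilde J(\pi)+\mathbf P_{s,a}\mathbf w_1-u_1(s).$$

It averages to zero under $\pi(\cdot\mid s)$, so $|\widetilde A|\le2+4H\le6H$. For a policy $\pi'$, put $\widetilde A_{\pi'}(s)=\sum_a\pi'(a\mid s)\widetilde A(s,a)$.

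**Smoothness.** Let $(\mathbf x_0^t,\mathbf x_1^t)$ be the stationary distribution of the controller for $\pi_t=\pi+t(\pi'-\pi)$. The performance-difference identity gives

$$\widetilde J(\pi_t)-\widetilde J(\pi)=t\langle\mathbf x_1^t,\widetilde{\mathbf A}_{\pi'}\rangle .$$

Let $\mathbf w_1'$ come from the Poisson equation at $\pi$ for the function $(\mathbf 0,\widetilde{\mathbf A}_{\pi'})$. By (14), $\mathrm{sp}(\mathbf w_1')\le24H^2$. Averaging that equation under $(\mathbf x_0^t,\mathbf x_1^t)$ gives

$$\langle\mathbf x_1^t-\mathbf x_1,\widetilde{\mathbf A}_{\pi'}\rangle=t\,\langle\mathbf x_1^t,(\mathbf P_{\pi'}-\mathbf P_\pi)\mathbf w_1'\rangle .$$

The right side has magnitude at most $12H^2t$, because $\mathbf x_1^t$ has mass $1/2$. This proves (5), with

$$\langle\nabla\widetilde J(\pi),\pi'-\pi\rangle=\langle\mathbf x_1,\widetilde{\mathbf A}_{\pi'}\rangle.\tag{15}$$

**Gradient domination.** Put $a^+(s)=\max_a\widetilde A(s,a)\in[0,6H]$. By Assumption 3 and (15), $\widetilde{\mathcal F}(\pi)=\langle\mathbf x_1,\mathbf a^+\rangle$. For any $\pi'\in\Pi$, stationarity of $\mathbf d^{\pi'}$ gives

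$$J(\pi')=\langle\mathbf d^{\pi'},\mathbf r_{\pi'}+\mathbf P_{\pi'}\mathbf w_1-\mathbf w_1\rangle=\widetilde J(\pi)+\langle\mathbf d^{\pi'},\widetilde{\mathbf A}_{\pi'}\rangle+\lambda\langle\mathbf d^{\pi'},\mathbf u_1-\mathbf u_0\rangle.\tag{16}$$

Subtract the case $\pi'=\pi$ from the case $\pi'=\pi^\star$, and use Assumption 2:

$$\Delta(\pi)\le C\langle\mathbf d^{\pi_0},\mathbf a^+\rangle+8\lambda H.\tag{17}$$

Let $\mathbf y^\top=2\mathbf x_0^\top\mathbf P_{(0)}$, which is a probability vector. By (13), $\mathbf x_1\ge\lambda\mathbf y/2$ and

$$\mathbf y^\top(\mathbf I-\mathbf P_{(0)})=\lambda\big(2\mathbf x_1^\top\mathbf P_{(1)}-\mathbf y^\top\big)\mathbf P_{(0)}.$$

The right side is $\lambda$ times a difference of probability vectors. Hence (8) gives

$$\langle\mathbf d^{\pi_0},\mathbf a^+\rangle\le\langle\mathbf y,\mathbf a^+\rangle+6\lambda H^2\le\frac2\lambda\widetilde{\mathcal F}(\pi)+6\lambda H^2 .$$

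Substituting into (17) and using $C,H\ge1$ proves (6). □

### D.2 Polynomial complexity

*Proof of Theorem 4.* Let $g_{j,a}=\langle\nabla\widetilde J(\pi),\pi^{j,a}-\pi\rangle$. Since $\Pi_\phi$ is a product of simplices, $\widetilde{\mathcal F}(\pi)=\sum_j\max_ag_{j,a}$. By (5) and (7),

$$|\widehat g_{j,a}-g_{j,a}|\le12H^2\tau+\frac{2\delta}{\tau}=\frac{\xi}{4K}.$$

If the algorithm stops, then $\widetilde{\mathcal F}(\pi)\le\xi$, and (6) gives $\Delta(\pi)\le\varepsilon/2+\varepsilon/2$.

Otherwise, $\langle\nabla\widetilde J(\pi),\pi^+-\pi\rangle>\xi/2$. By (5), the update increases $\widetilde J$ by at least

$$\frac{\alpha\xi}2-12H^2\alpha^2=\frac{\xi^2}{192H^2}.$$

Since $|\widetilde J|\le1$, there are at most $1+384H^2/\xi^2$ iterations, each using $KA+1$ values. Substituting $\xi=\varepsilon^2/(112C^2H^2)$ gives the stated count and precision.

For the sampling claim, (16) with $\pi'=\pi$ gives $|\langle\mathbf d^\pi,\mathbf u_1-\mathbf u_0\rangle|\le2/\lambda$. The span of $u$ over both modes is therefore at most $8H+2/\lambda\le4/\lambda$. Along a trajectory of the controller, the variables

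$$r(s_t,a_t)-\widetilde J(\pi)+u_{z_{t+1}}(s_{t+1})-u_{z_t}(s_t)$$

are martingale differences bounded by $6/\lambda$. Summing them and applying the Azuma–Hoeffding inequality shows that $O((\lambda\delta)^{-2}\log(1/p))$ steps estimate $\widetilde J(\pi)$ to within $\delta$ with probability at least $1-p$, from any starting pair. □
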